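# Sharp Error Bounds for the Multi-scale Nyström Method

Claude

*Autonomous unpublished manuscript*

## Abstract

The Nested Nyström Method (NNM) approximates a large kernel matrix by decomposing only small matrices on a sequence of nested samples. Its existing theory shows that an upper error bound does not increase with additional sublayers. That theory gives no rate, and its bound is trivial unless the sample size is proportional to the data size. In this paper, we bound the true excess errors of kernel PCA (KPCA) and rank-$k$ PSD matrix approximation for NNM with uniform sampling. Our main bound needs no eigengap and contains no logarithm, dimension or data size. We also prove a matching lower bound for KPCA. Consider $s$ samples, a fixed number $t$ of geometrically shrinking sublayers of width $s_t$, and unit-diagonal $n\times n$ matrices whose $k$-th eigenvalue is at least $\lambda n$. For $\lambda\le 1/(2k)$ and $s_t\lambda$ above a constant, the worst-case normalized excess error has exact order
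$$\frac ks+\frac{k}{s_t(s_t\lambda)^{2t}} .$$
Hence a width of order $\lambda^{-1}(s\lambda)^{1/(2t+1)}$ is necessary and sufficient to match the worst-case rate of the uncompressed Nyström method. Finally, we give a spectrum-dependent bound which is uniform in the depth and allows a further compression before the final layer.

## 1 Introduction

Kernel PCA on $n$ points requires the leading eigenvectors of a dense $n\times n$ matrix $K$, and Nyström methods estimate them from $s\ll n$ columns. The *standard Nyström method* (SNM) uses the principal directions of the sample, with normalized excess error $O(\sqrt{k/s})$ [8]. The *orthogonal Nyström method* (ONM) [9] finds the best $k$ directions in the span of the sample. Its excess error is at most $k/s$ [10], but it takes $O(s^2n)$ time. Spectrum-dependent guarantees for the uncompressed span are given in [17, 18], and recent eigenvector guarantees in [3].

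The *double Nyström method* (DNM) [15] lowers the cost by compressing the sample span. Lim, Du, Dai, Jung, Song and Park [14] extended it to the *Nested Nyström Method* (NNM), which has $t$ sublayers. Their main theorem states that an upper error bound is monotone in $t$. It leaves open whether NNM retains the accuracy of ONM, and how much is gained by going beyond the single sublayer of DNM. To our knowledge, no later work has answered either question.

NNM is a subspace iteration, so analyses of inexact power methods are also related. The noisy power method [12, 1] and its version with growing batches [13] start from a Gaussian matrix. Their guarantees use an iteration count logarithmic in the dimension, and their noise conditions depend on the dimension. The sketch-powered Nyström method [4] iterates with one fixed sketch and has a spectral-norm guarantee. These results do not cover NNM, which starts from sampled columns, runs for a few steps, and reuses every sample in all later steps.

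We answer both questions for the unmodified algorithm with uniform sampling.

- Thm 1 bounds the true excess errors for every depth and all layer sizes. With doubling layers and sufficient width, each sublayer halves the bound.
- Thm 2 gives a spectrum-dependent bound whose width requirement does not grow with the depth.
- Thm 3 shows that Thm 1 is sharp at every fixed depth. For constant $\lambda$, DNM needs width of order $s^{1/3}$ to match ONM, two sublayers need $s^{1/5}$, and $t$ sublayers need $s^{1/(2t+1)}$.

The main difficulty is the dependence among the layers. Matrix concentration handles it at the price of a logarithm. To avoid that logarithm, we regard the sample covariances as deterministic operators on a space of random vectors, graded by the Laplacian of the random transposition walk [7]. Number operators play a related role in the Fock space approach to matrix concentration [2], and conjugating a banded operator by a slowly varying weight goes back to Combes and Thomas [5].

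Section 2 fixes the notation, and Section 3 derives the implicit equations of NNM. Section 4 states the error bounds. Proofs are in the Appendix.

## 2 Rank-$k$ Nyström Approximation and Its Excess Errors

Let $K=Y^\top Y$, where $Y=[y_1,\dots,y_n]\in\mathbb R^{d\times n}$ and $\|y_a\|\le1$. Every PSD matrix has this form after scaling. Let $A=YY^\top/n$ have eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and orthonormal eigenvectors $u_i$. Then $\sum_i\lambda_i\le1$, and the nonzero eigenvalues of $K$ are the nonzero $n\lambda_i$. We assume $\lambda_k>0$.

Sampling is uniform without replacement: $x_a=y_{\pi(a)}$ for a uniformly random permutation $\pi$. Tbl 1 lists the remaining notation.

**Table 1: Notation**

| Notation | Description |
|---|---|
| $n\ge s=s_0\ge s_1\ge\dots\ge s_t$ | layer sizes; we call $s_t$ the width |
| $\ell$ | dimension kept for the final layer, $k\le\ell\le s_t$ |
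| $S_j=[x_1,\dots,x_{s_j}]$ | nested sample matrices |
| $A_j=S_jS_j^\top/s_j$, $\ E_j=A_j-A$ | sample covariances and their errors |
| $P_W$ | orthogonal projector onto a subspace $W$ |
| $Y_k$, $K_k$ | best rank-$k$ approximations |

Implicitly, ONM acts on a data matrix $X$ and a sample matrix $S'$ as follows [14, 15]. Let $U$ be an orthonormal basis of $W=\operatorname{range}(S')$, and let $G=X^\top U=U_G\Sigma_GV_G^\top$ be a compact SVD. The approximate eigenvectors of $X^\top X$ are the columns of $U_G$, and the approximate principal directions are the columns of $UV_G$. Whenever fewer columns exist than are requested, all are kept.

For $X=Y$, let $\tilde U_k$ hold the first $k$ directions. Then $\tilde K_k=Y^\top\tilde U_k\tilde U_k^\top Y$ is a best rank-$k$ approximation of $Y^\top P_WY$. We study the excess errors
$$\Delta=\frac{\|Y-\tilde U_k\tilde U_k^\top Y\|_F^2-\|Y-Y_k\|_F^2}{n},\qquad \Gamma=\frac{\|K-\tilde K_k\|_F^2-\|K-K_k\|_F^2}{n^2}.$$
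For a unit-diagonal kernel, $\Delta$ is the excess of the squared normalized reconstruction error (NRE) of [14]. Lem 1 is a standard reduction, whose first part underlies [10].

**Lemma 1** *Let $Q=I-P_W$. Then $\Delta\le\sum_{i\le k}\lambda_i\|Qu_i\|^2$ and $\Gamma\le2\sum_{i\le k}\lambda_i^2\|Qu_i\|^2$.*

## 3 Nested Nyström Method and Its Implicit Equations

**The algorithm of [14]:** Set $S_t'=S_t$. For $j=t-1,\dots,0$, run ONM with data $S_j$ and samples $S'_{j+1}$. Let $\tilde V_j$ hold the first $s_t$ approximate eigenvectors, or the first $\ell$ when $j=0$, and set $S_j'=S_j\tilde V_j$. The final layer runs ONM with data $Y$ and samples $S_0'$.

All steps use only kernel entries. If $\sum_js_j=O(s)$, the time is $O(\ell sn+s_ts_1s)$ [14]. The case $t=0$, with $\ell=s$, is ONM, and the case $t=1$ is DNM. From now on, $W=\operatorname{range}(S_0')$ and $Q=I-P_W$.

**Compressed sample subspaces:** Define
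$$W_j=\operatorname{range}(A_jA_{j+1}\cdots A_t),\qquad 0\le j\le t.\tag{1}$$
The Ritz vectors of a symmetric matrix in a subspace are the eigenvectors of its compression to that subspace.

**Lemma 2** *For $1\le j\le t$, $\operatorname{range}(S_j')=W_j$. For $t\ge1$, $W=A_0R$, where $R$ is spanned by the first $\ell$ Ritz vectors of $A_0$ in $W_1$. In particular, $W\subseteq W_0$, with equality if $\ell=s_t$.*

**The previous bound:** Theorem 1 of [14] concerns the bound $\sqrt{2\epsilon_2/\gamma_k}$ on the excess NRE. Here $\gamma_k\le n\lambda_k$ is the eigengap of $K$, and $\epsilon_2=\operatorname{tr}K_k-\operatorname{tr}(\tilde V^\top K\tilde V)$ for an orthonormal $\tilde V$ supported on the sampled rows. The second trace is at most $s$, so $\epsilon_2\ge n\lambda_1-s$. Thus, whenever $s\le n\lambda_1/2$, that bound is at least $1$ at every depth, while the NRE never exceeds $1$.

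## 4 Error Analysis of NNM

We first give a deterministic lemma, then the upper bounds, and finally the lower bounds. The layer sizes enter through
$$h=\sum_{j=0}^t\frac1{\sqrt{s_j}},\qquad \Phi(\rho)=\Big(\sum_{j=0}^t\frac{\rho^j}{\sqrt{s_j}}\Big)^2 .$$
If $s_j\ge2s_{j+1}$ for all $j<t$, then $h^2\le12/s_t$.

### 4.1 Complements of Compressed Sample Subspaces

By Eqn (1), a vector is orthogonal to $W_0$ exactly when $A_t\cdots A_0$ annihilates it. Lem 3 shows that such a vector must be strongly contracted by each factor.

**Lemma 3** *Let $B$ be a PSD operator on a finite-dimensional real Hilbert space, let $\tau>0$, and set $\|f\|_*^2=\langle f,(B+\tau I)f\rangle$. Let $B_0,\dots,B_t$ be operators, not necessarily symmetric, such that*
$$|\langle f,(B_j-B)g\rangle|\le\eta_j\|f\|_*\|g\|_*\ \text{ for all }f,g,\qquad\sum_j\eta_j\le\tfrac13 .$$
*If $z_{j+1}=B_jz_j$ for $0\le j\le t$ and $z_{t+1}=0$, then for all these $j$,*
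$$\|z_{j+1}\|\le3\tau\|z_j\|,\qquad\|z_j\|_*^2\le4\tau\|z_j\|^2 .$$

### 4.2 Upper Bounds on the True Errors

Our main result applies Lem 3 in a space of random vectors.

**Theorem 1** *Let $\ell=s_t$. For every $t\ge0$ and all layer sizes, set*
$$\rho_i=\frac{1200(2t+1)h^2}{\lambda_i},\qquad e_i=\min\{\lambda_i,\Phi(\rho_i)\}.$$
*Then $\lambda_i\,\mathbb E\|Qu_i\|^2\le e_i$ for each $i\le k$. Consequently,*
$$\mathbb E\Delta\le\sum_{i\le k}e_i,\qquad\mathbb E\Gamma\le2\sum_{i\le k}\lambda_ie_i.\tag{2}$$

For $t=0$, this is the bound $k/s$ of [10], including its constant. For $t\ge1$, the sampling error $s_j^{-1/2}$ of an inner layer is multiplied by $\rho_i$ once for each later sublayer.

Thm 2 replaces the factor $2t+1$ by a logarithm. It also adapts to the spectrum and allows $\ell<s_t$.

**Theorem 2** *Let $t\ge1$ and $s_j\ge2s_{j+1}$ for all $j<t$. Let $0<\delta<1$ and $0<\tau\le\lambda_k/12$, and set $\mu=\max_ay_a^\top(A+\tau I)^{-1}y_a$, so that $\tau\mu\le1$. Suppose that $s_t\ge1080\,\mu\log(8\mu/\delta)$, and that $\ell=s_t$ or $\lambda_{\ell+1}\le\tau$. Then the conclusions of Thm 1 hold with*
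$$e_i=64\,\tau\mu\,\Phi(3\tau/\lambda_i)+\delta\lambda_i .$$

Under a sample-size condition of this type, the ridge arguments of [17, 18] give $\Delta=O(k\tau)$ for ONM on the $s_t$ innermost samples. Thm 2 shows that the sublayers improve that bound by a factor $O(\mu/s)$ without enlarging the subspace dimension. Cor 1 gives a quantitative form of Theorem 1 of [14].

**Corollary 1** *Let $t\ge1$ and $s_j=2^{t-j}s_t$.*

*(a) If $\ell=s_t$ and $s_t\lambda_k\ge28800(2t+1)$, then*
$$\mathbb E\Delta\le\frac{12k}{2^ts_t},\qquad\mathbb E\Gamma\le\frac{24}{2^ts_t}.$$

*(b) If $0<\delta<1$, $\ell\ge12/\lambda_k$ and $s_t\lambda_k\ge12960\log(96/(\lambda_k\delta))$, then*
$$\mathbb E\Delta\le\frac{160k}{2^ts_t}+\delta.$$

Taking $\delta=k/s$ and $\ell=\lceil12/\lambda_k\rceil$ in (b) gives the rate $O(k/s)$ of ONM. The part of the time that depends on $n$ is then $O(sn/\lambda_k)$ instead of $O(s^2n)$.

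For an arbitrary $\ell$, the last compression costs at most the error rate of SNM.

**Proposition 1** *Let $t\ge1$, and let $\rho_i$ be as in Thm 1. For all layer sizes and every $k\le\ell\le s_t$,*
$$\mathbb E\Delta\le\sum_{i\le k}\min\Big\{\lambda_i,\Big(\sum_{j=1}^t\frac{\rho_i^{j-1}}{\sqrt{s_j}}\Big)^2\Big\}+\sqrt{\frac{2k}s}.$$

### 4.3 Lower Bounds and the Number of Sublayers

Fix the parameters of NNM. Let $\Delta^*(\lambda)$ be the supremum of $\mathbb E\Delta$ over all $n\ge s$ and all unit-diagonal PSD matrices with $\lambda_k\ge\lambda$.

**Theorem 3** *There are absolute constants $c_0,C_0>0$ with the following property. Suppose that $\lambda\le1/(2k)$, $s_t\lambda\ge C_0$ and, if $t\ge1$, $s_{t-1}\ge2s_t$. Then, for every $\ell$,*
$$\Delta^*(\lambda)\ge c_0k\Big(\frac1s+\frac1{s_t(C_0s_t\lambda)^{2t}}+\lambda(1-\lambda)^{s_t}\Big).\tag{3}$$

The first term is the familiar limitation of a span of $s$ columns (compare [6]). The second limits the benefit of $t$ sublayers. The third shows that no depth can repair an insufficient width.

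The third term also shows that the linear factor in $t$ in Thm 1 is necessary. Suppose that $1200(2t+1)$ could be replaced by $b_t$. Take $k=1$, $\lambda=1/2$ and $s_t=2t$ with $t\ge C_0$, and let the other layer sizes tend to infinity. Then $(b_t/t)^{2t}/(2t)\ge c_04^{-t}/2$, so $b_t\ge(1/2-o(1))t$.

**Corollary 2** *Fix $t\ge1$. Let $\ell=s_t$ and $s_j=a^js$ with $a\le1/2$. If $C_0/s_t\le\lambda\le1/(2k)$, then*
$$\Delta^*(\lambda)\asymp\frac ks+\frac k{s_t(s_t\lambda)^{2t}},$$
*with constants depending only on $t$. In this range, $\Delta^*(\lambda)=O(k/s)$ if and only if $s_t=\Omega\big(\lambda^{-1}(s\lambda)^{1/(2t+1)}\big)$.*

Cor 2 compares depths at the same number of sampled columns and the same width. Up to constants depending on $t$, each additional sublayer divides the worst-case error by $(s_t\lambda)^2$, until the error reaches $k/s$.

## 5 Conclusion

We bounded the true excess errors of NNM and determined its worst-case KPCA error at every fixed depth. The result shows how additional sublayers reduce the size of the matrices that must be decomposed.

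Our bounds use uniform sampling, whereas the monotonicity statement of [14] holds for any samples. The upper and lower bounds match without logarithms for $\ell=s_t$; for $\ell<s_t$ we have Thm 2 and Proposition 1. The constants are not optimized and are too large to certify the parameter values used in the experiments of [14].

## A Proofs of Lem 1 and Lem 2

**Proof 1 (Lem 1)** Let $\tilde K=Y^\top P_WY\preceq K$. The vectors $v_i=Y^\top u_i/\sqrt{n\lambda_i}$, $i\le k$, are orthonormal, and
$$v_i^\top\tilde Kv_i=n\lambda_i(1-\|Qu_i\|^2).$$
Eigenvalue interlacing for the compression of $\tilde K$ to their span gives
$$\operatorname{tr}\tilde K_k\ge\sum_{i\le k}v_i^\top\tilde Kv_i,\qquad\|\tilde K_k\|_F^2\ge\sum_{i\le k}(v_i^\top\tilde Kv_i)^2 .$$
The first claim follows from $n\Delta=\operatorname{tr}K_k-\operatorname{tr}\tilde K_k$. Also $\operatorname{tr}(K\tilde K_k)\ge\operatorname{tr}(\tilde K\tilde K_k)=\|\tilde K_k\|_F^2$, so $n^2\Gamma\le\|K_k\|_F^2-\|\tilde K_k\|_F^2$. The second claim follows from $1-(1-x)^2\le2x$. ∎

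**Proof 2 (Lem 2)** We have $\operatorname{range}(S_t')=\operatorname{range}(A_t)=W_t$. Suppose that $\operatorname{range}(S'_{j+1})=W_{j+1}$, with orthonormal basis $U$. Since $W_{j+1}\subseteq\operatorname{range}(S_j)$, the matrix $G=S_j^\top U$ has full column rank, which is at most $s_t$. Since $G^\top G=s_jU^\top A_jU$, the columns of $UV_G$ are the ordered Ritz vectors of $A_j$ in $W_{j+1}$. Moreover,
$$S_jU_G=s_jA_j\,UV_G\,\Sigma_G^{-1}.$$
Keeping all columns gives the range $A_jW_{j+1}=W_j$. Keeping the first $\ell$ at $j=0$ gives $A_0R$. ∎

## B Proof of Lem 3

**Proof 3** We may assume $z_0\ne0$. Let $J\le t$ be the last index with $z_J\neq0$; the claims are trivial for $j>J$. For $j\le J$, set
$$f_j=\frac{z_j}{\|z_j\|},\qquad b_j=\langle f_j,Bf_j\rangle,\qquad a_j=b_j+\tau,\qquad r_j=\frac{\|z_{j+1}\|}{\|z_j\|}.$$
From $r_j\ge\langle f_j,B_jf_j\rangle\ge b_j-\eta_ja_j$, we get
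$$(1-\eta_j)a_j\le r_j+\tau.\tag{4}$$
For $j<J$, we have $r_j=\langle f_{j+1},B_jf_j\rangle\le\sqrt{b_jb_{j+1}}+\eta_j\sqrt{a_ja_{j+1}}$. By Cauchy–Schwarz, $\sqrt{b_jb_{j+1}}+\tau\le\sqrt{a_ja_{j+1}}$. Hence
$$r_j+\tau\le(1+\eta_j)\sqrt{a_ja_{j+1}}.\tag{5}$$

Let $q_j=(1+\eta_j)/(1-\eta_j)$. For $j<J$, Eqn (4) and Eqn (5) give $a_j\le q_j^2a_{j+1}$, and then $r_j+\tau\le q_j^2a_{j+1}$. Since $r_J=0$, Eqn (4) gives $a_J\le q_J^2\tau$. Thus every $a_j$ and every $r_j+\tau$ is at most $\tau\prod_iq_i^2$.

The function $\log\frac{1+\eta}{1-\eta}$ is convex on $[0,1/3]$, with endpoint values $0$ and $\log2$. So $\log q_i\le3\eta_i\log2$ and $\prod_iq_i\le2$. Therefore $a_j\le4\tau$ and $r_j\le3\tau$. ∎

## C Proof of Thm 1

Let $\mathcal H$ be the space of $\mathbb R^d$-valued functions of $\pi$, with $\langle f,g\rangle=\mathbb E[f^\top g]$. In this section, all norms are those of $\mathcal H$. The matrices $A$, $A_j$ and $E_j$ act on $\mathcal H$ by pointwise multiplication.

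Let $(T_{ab}f)(\pi)=f(\pi\circ(a\,b))$, with $T_{aa}=I$. Each $T_{ab}$ is a symmetric orthogonal operator. Define the PSD operator
$$\mathcal L=\frac1n\sum_{a<b}(I-T_{ab}),\qquad\text{so that}\qquad\sum_{a,b}\|T_{ab}f-f\|^2=4n\langle f,\mathcal Lf\rangle.\tag{6}$$
For each integer $p\ge0$, let $\mathcal H_p$ be the spectral subspace of $\mathcal L$ for $[2p,2p+2)$, and let $\mathcal H_{-1}=\{0\}$. The constant matrix $A$ commutes with $\mathcal L$, so it preserves each $\mathcal H_p$.

### C.1 Lem 4

**Lemma 4** *For each $j$, the following hold.*

*(a) $E_j$ maps $\mathcal H_p$ into $\mathcal H_{p-1}\oplus\mathcal H_p\oplus\mathcal H_{p+1}$.*

*(b) $E_ju\in\mathcal H_0$ for every constant vector $u$.*

*(c) With $\alpha(f)=2s_j^{-1/2}\|\mathcal L^{1/2}f\|$,*
$$|\langle f,E_jg\rangle|\le\alpha(f)\|A^{1/2}g\|+\|A^{1/2}f\|\alpha(g)+\alpha(f)\alpha(g).$$

**Proof 4** (a) Let $\mathcal L_a$ be the part of the sum defining $\mathcal L$ over pairs that do not contain $a$. Then $0\preceq\mathcal L-\mathcal L_a\preceq2I$. Conjugation permutes the transpositions, so $\mathcal L$ commutes with every $T_{bc}$, and hence with $\mathcal L_a$. On a common eigenvector, their respective eigenvalues $\nu,\nu'$ satisfy $\nu'\le\nu\le\nu'+2$.

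Multiplication by $x_ax_a^\top$ commutes with $\mathcal L_a$. It therefore sends this eigenvector into the $\nu'$-eigenspace of $\mathcal L_a$, on which the spectrum of $\mathcal L$ lies in $[\nu',\nu'+2]\subseteq[\nu-2,\nu+2]$. So each $x_ax_a^\top$ has the property in (a), and so does $E_j$.

(b) Let $\phi(x)=(xx^\top-A)u$. Since $\sum_{b=1}^n\phi(x_b)=0$ for every $\pi$,
$$\mathcal L\,\phi(x_a)=\frac1n\sum_b\big(\phi(x_a)-\phi(x_b)\big)=\phi(x_a).$$
Averaging over $a\le s_j$ gives $\mathcal LE_ju=E_ju$.

(c) Write $\operatorname{avg}$ for the average over $a\le s_j$ and $b\le n$. The substitution $\pi\mapsto\pi\circ(a\,b)$ and the identity $A=\frac1n\sum_bx_bx_b^\top$ give
$$\langle f,A_jg\rangle=\operatorname{avg}\mathbb E\big[(x_b^\top T_{ab}f)(x_b^\top T_{ab}g)\big],\qquad\langle f,Ag\rangle=\operatorname{avg}\mathbb E\big[(x_b^\top f)(x_b^\top g)\big].$$
Since the $x_b$ lie in the unit ball, Eqn (6) gives
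$$\operatorname{avg}\mathbb E\big(x_b^\top(T_{ab}f-f)\big)^2\le\alpha(f)^2 .$$
Write $T_{ab}f=f+(T_{ab}f-f)$, and likewise for $g$. The difference $\langle f,A_jg\rangle-\langle f,Ag\rangle$ then has three terms, and Cauchy–Schwarz bounds them as claimed. ∎

### C.2 Completion of the Proof

**Proof 5** Let $M$ act on $\mathcal H_p$ as multiplication by $p+2t+1$. Then $M$ commutes with $A$, and $\mathcal L\preceq2M$. We verify the hypothesis of Lem 3 for
$$B=M^{-1}A,\qquad B_j=M^{-j-1}A_jM^j,\qquad\tau=400h^2 .$$

Let $F_j=M^{-1/2}E_jM^{-1/2}$ and $\beta_j=\sqrt{8/(s_j\tau)}$, so that $\sum_j\beta_j=\sqrt2/10$. Since $\alpha(M^{-1/2}f)\le\beta_j\sqrt\tau\|f\|$, Lem 4(c) and Cauchy–Schwarz in $\mathbb R^2$ give
$$\begin{aligned}|\langle f,F_jg\rangle|&\le\beta_j\big(\sqrt\tau\|f\|\,\|B^{1/2}g\|+\|B^{1/2}f\|\sqrt\tau\|g\|\big)+\beta_j^2\tau\|f\|\|g\|\\&\le(\beta_j+\beta_j^2)\|f\|_*\|g\|_* .\end{aligned}\tag{7}$$

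We have $B_j-B=M^{-j-1/2}F_jM^{j+1/2}$. Let $f_p,g_p$ denote the components of $f,g$ in $\mathcal H_p$. By Lem 4(a),
$$\langle f,(B_j-B)g\rangle=\langle f,F_jg\rangle+\sum_{|p-q|=1}(w_{pq}-1)\langle f_p,F_jg_q\rangle,\qquad w_{pq}=\Big(\frac{q+2t+1}{p+2t+1}\Big)^{j+1/2}.$$
Since $j\le t$, we have $1\le w_{pq}\le e^{1/2}$ for $q=p+1$, and $e^{-1/2}\le w_{pq}\le1$ for $q=p-1$. Also $\|f\|_*^2=\sum_p\|f_p\|_*^2$, because $B$ preserves each $\mathcal H_p$. Apply Eqn (7) to each term, and Cauchy–Schwarz to the sums with $q=p+1$ and $q=p-1$. As $1+e^{1/2}-e^{-1/2}<2.05$, the hypothesis holds with
$$\eta_j=2.05(\beta_j+\beta_j^2),\qquad\sum_j\eta_j\le2.05\Big(\frac{\sqrt2}{10}+\frac1{50}\Big)<\frac13 .$$

Now fix $(\lambda,u)=(\lambda_i,u_i)$. Define random vectors $z_0=Qu$ and $z_{j+1}=A_jz_j$. By Lem 2, $W=W_0$, so $z_{t+1}=0$. The vectors $\tilde z_j=M^{-j}z_j$ satisfy $\tilde z_{j+1}=B_j\tilde z_j$. Thus Lem 3 gives $\|\tilde z_j\|\le(3\tau)^j\|z_0\|$.

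From $Au=\lambda u$, we get $\lambda\langle z_j,u\rangle=\langle z_{j+1},u\rangle-\langle z_j,E_ju\rangle$. Telescoping and using Lem 4(b),
$$\|z_0\|^2=\langle z_0,u\rangle=-\sum_{j=0}^t\frac{\langle z_j,E_ju\rangle}{\lambda^{j+1}}=-\sum_{j=0}^t\frac{(2t+1)^j\langle\tilde z_j,E_ju\rangle}{\lambda^{j+1}} .$$
The vector $E_ju$ is the centered mean of $s_j$ draws without replacement from the vectors $y_a(y_a^\top u)$. Their mean squared length is at most $\lambda$, so $\|E_ju\|^2\le\lambda/s_j$. Therefore
$$\sqrt\lambda\,\|z_0\|\le\sum_{j=0}^t\Big(\frac{3\tau(2t+1)}\lambda\Big)^j\frac1{\sqrt{s_j}}=\sqrt{\Phi(\rho_i)} .$$
Since also $\|z_0\|\le1$, the first claim follows. Lem 1 then gives Eqn (2). ∎

## D Proof of Thm 2

Let $H=A+\tau I$ and $\eta_j=\|H^{-1/2}E_jH^{-1/2}\|$. Norms are again Euclidean or spectral.

### D.1 Lem 5

**Lemma 5** *Under the assumptions of Thm 2, $\sum_j\eta_j\le1/3$ with probability at least $1-\delta$.*

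**Proof 6** We follow the intrinsic-dimension argument of [16]. The matrix Bernstein moment bound [19, Lemmas 3.5.1 and 6.6.2] states that a sum $Z$ of independent, centered, symmetric matrices with $\|X_a\|\le v$ satisfies
$$\mathbb E\operatorname{tr}e^{\theta Z}\le\operatorname{tr}\exp\Big(g\sum_a\mathbb EX_a^2\Big),\qquad g=\frac{\theta^2/2}{1-\theta v/3},\quad0<\theta<3/v .$$
For uniform draws from a finite collection, sampling without replacement does not increase the left side [11].

Let $\bar A=H^{-1/2}AH^{-1/2}$. Then $\bar A\preceq I$ and $12/13\le\operatorname{tr}\bar A\le\mu$. For $Z=\pm H^{-1/2}E_jH^{-1/2}$, we may take $v=\mu/s_j$, and $\sum_a\mathbb EX_a^2\preceq v\bar A$. With $\psi(x)=e^x-1-x\ge0$, centering and convexity give
$$\mathbb E\operatorname{tr}\psi(\theta Z)\le\operatorname{tr}(e^{gv\bar A}-I)\le\mu e^{gv}.$$
Let $0<r\le1/3$ with $w=r^2/v\ge3$, and take $\theta=r/v$. Then $gv\le9w/16$ and $\psi(\theta r)=\psi(w)\ge e^w/2$. Markov's inequality for both signs yields $\Pr(\eta_j\ge r)\le4\mu e^{-w/3}$.

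Set $\Lambda=\log(8\mu/\delta)>1$ and $r_j=\sqrt{3(t-j+1)\Lambda\mu/s_j}$. By Cauchy–Schwarz,
$$\Big(\sum_{i\ge0}\sqrt{i+1}\,2^{-i/2}\Big)^2\le(1-2^{-1/2})^{-3}<40 .$$
So $\sum_jr_j\le\sqrt{120\Lambda\mu/s_t}\le1/3$. The probability that some $\eta_j\ge r_j$ is at most $4\mu\sum_{i\ge1}e^{-i\Lambda}\le\delta$. ∎

### D.2 Completion of the Proof

**Proof 7** Work on the event of Lem 5. Fix $(\lambda,u)=(\lambda_i,u_i)$, and set $\rho=3\tau/\lambda\le1/4$ and $\nu_j=\|H^{-1/2}E_ju\|$. Let $Q_j=I-P_{W_j}$ and $Q_{t+1}=0$.

*Inner sublayers.* Apply Lem 3 in $\mathbb R^d$, with $B=A$ and the operators $A_j,\dots,A_t$, to any vector orthogonal to $W_j$. This gives $\|Q_jA_j\|\le3\tau$ and $\|Q_jHQ_j\|\le4\tau$. By Eqn (1), $Q_jA_j=Q_jA_jQ_{j+1}$. Applying $Q_j$ to $\lambda u=A_ju-E_ju$ gives $\lambda\|Q_ju\|\le3\tau\|Q_{j+1}u\|+2\sqrt\tau\,\nu_j$. Hence
$$\|Q_1u\|\le\frac{2\sqrt\tau}\lambda\sum_{j=1}^t\rho^{j-1}\nu_j.\tag{8}$$

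*Last compression.* Let $P'=P_{W_1}-P_R$ project onto the discarded Ritz vectors, and let $Q_R=I-P_R=Q_1+P'$. Since $\eta_0\le1/3$,
$$A_0\preceq\tfrac43A+\tfrac\tau3I,\qquad H\preceq\tfrac32(A_0+\tau I).\tag{9}$$
As $\|Q_1AQ_1\|\le3\tau$, we get $\|Q_1A_0Q_1\|\le13\tau/3$. If $\ell=s_t$, then $P'=0$. Otherwise, interlacing gives $\|P'A_0P'\|\le\lambda_{\ell+1}(A_0)\le5\tau/3$. Adding these bounds,
$$\|Q_RA_0Q_R\|=\|A_0^{1/2}(Q_1+P')A_0^{1/2}\|\le6\tau .$$

If $z\perp W=A_0R$, then $A_0z=Q_RA_0z$, and so
$$\|A_0z\|^2=z^\top A_0Q_RA_0z\le6\tau\,z^\top A_0z\le6\tau\|z\|\,\|A_0z\| .$$
Thus $QA_0=QA_0Q_R$ has norm at most $6\tau$. By the definition of Ritz vectors, $P'A_0=P'A_0Q_R$, which also has norm at most $6\tau$. Eqn (9) gives $\|QHQ\|\le16\tau$ and $\|P'HP'\|\le4\tau$.

Applying $P'$ and $Q$ to $\lambda u=A_0u-E_0u$, we obtain
$$\|P'u\|\le2\rho\|Q_Ru\|+\frac{2\sqrt\tau}\lambda\nu_0,\qquad\|Qu\|\le2\rho\|Q_Ru\|+\frac{4\sqrt\tau}\lambda\nu_0 .$$
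Since $\|Q_Ru\|\le\|Q_1u\|+\|P'u\|$ and $2\rho\le1/2$, the first inequality gives $\|Q_Ru\|\le2\|Q_1u\|+4\sqrt\tau\,\nu_0/\lambda$. The second inequality and Eqn (8) then give
$$\|Qu\|\le4\rho\|Q_1u\|+\frac{6\sqrt\tau}\lambda\nu_0\le\frac{8\sqrt\tau}\lambda\sum_{j=0}^t\rho^j\nu_j .$$

*Expectation.* The vectors $H^{-1/2}y_a(y_a^\top u)$ have mean squared length at most $\mu\lambda$, so $\mathbb E\nu_j^2\le\mu\lambda/s_j$. By Minkowski's inequality, the event of Lem 5 contributes at most $64\tau\mu\Phi(\rho)$ to $\lambda\mathbb E\|Qu\|^2$. Its complement contributes at most $\delta\lambda$. Lem 1 completes the proof. ∎

## E Proof of Proposition 1

**Proof 8** Let $X\subseteq W_1$ maximize $\operatorname{tr}(P_XA)$ among subspaces of dimension at most $k$. Apply Thm 1 to the layer sizes $s_1,\dots,s_t$, for which $t$ and $h$ are smaller. It bounds $\mathbb E[\sum_{i\le k}\lambda_i-\operatorname{tr}(P_XA)]$ by the sum in the proposition.

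Let $\hat X\subseteq R$ be spanned by the first $k$ Ritz vectors of $A_0$ in $W_1$, and let $X'=A_0\hat X\subseteq W$. For $F=A_0^{1/2}$ and any subspace $V$,
$$\|FP_V\|_F=\|P_{FV}FP_V\|_F\le\|FP_{FV}\|_F .$$
Using this twice gives $\operatorname{tr}(P_{X'}A_0)\ge\operatorname{tr}(P_{\hat X}A_0)\ge\operatorname{tr}(P_XA_0)$. Hence, as in the analysis of [8],
$$\operatorname{tr}(P_XA)-\operatorname{tr}(P_{X'}A)\le\operatorname{tr}\big((P_{X'}-P_X)E_0\big)\le\sqrt{2k}\,\|E_0\|_F .$$
The final layer does at least as well as $X'$, and $\mathbb E\|E_0\|_F^2\le1/s$. ∎

## F Proof of Thm 3

We use the following consequence of [20, Theorem 4.6.1]. There are absolute constants $C_1\ge1$ and $c_1>0$ such that, for $p\ge C_1q$, a $p\times q$ matrix of independent uniform signs has smallest singular value at least $\sqrt p/2$ with probability at least $1-2e^{-c_1p}$.

**Proof 9** It suffices to prove each term of Eqn (3) separately. By continuity of its right side, we may take $\lambda$ rational.

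*Reduction to independent samples.* We construct finitely supported distributions on unit vectors, with rational probabilities. List the atoms with proportional multiplicities and let $n\to\infty$. Then $A$ is unchanged, and the law of the first $s$ samples converges in total variation to that of independent draws. The distances below are bounded functions of these samples, so we may work with an infinite independent sequence.

Both constructions have $k$ mutually orthogonal blocks. The remaining probability is spread evenly over $\lceil2/\lambda\rceil$ orthonormal vectors orthogonal to the blocks. Both have $\lambda_1=\dots=\lambda_k=\lambda$ and $\lambda_{k+1}\le\lambda/2$. Thus $A\preceq\frac\lambda2(I+\sum_{i\le k}u_iu_i^\top)$. The output directions lie in $W_0$, so
$$\Delta\ge\frac\lambda2\sum_{i\le k}\operatorname{dist}(u_i,W_0)^2.\tag{10}$$

*Third term.* Let block $i$ be the single vector $u_i$, with probability $\lambda$. All $A_j$ are diagonal in the basis of atoms. If $u_i$ is absent from $S_t$, then $u_i\perp W_0$. Eqn (10) gives $\mathbb E\Delta\ge\frac12k\lambda(1-\lambda)^{s_t}$.

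*Second term: construction.* Set $m=s_t$, $\omega=m\lambda\ge C_0$ and $D=\lceil6C_1\omega\rceil$. Block $i$ is $\operatorname{span}(u_i)\oplus\mathbb R^D$. It is chosen with probability $2\lambda$, and the sample is then
$$x=\frac1{\sqrt2}\Big(u_i+\frac g{\sqrt D}\Big),\qquad g\text{ uniform on }\{\pm1\}^D .$$
On this block, $A$ has eigenvalue $\lambda$ at $u_i$ and $\lambda/D$ on its complement.

Fix a block. Let $N^\#$ be the number of its samples among the first $N$ draws, and let $G(N)$ be the sum of their outer products, viewed as an operator on the block. Call $N=2^rm$, $r\ge1$, dyadic. If $C_0$ is large enough, the following hold together with probability at least $1/2$:

1. $N\lambda\le N^\#\le3N\lambda$ for every dyadic $N$.
2. The Gram matrix of the block's samples among the first $2m$ draws is at least $I/8$.
3. $G(N)\succeq\frac{N\lambda}{8D}I$ for every dyadic $N$ with $N\lambda\ge2C_1D$.

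Indeed, by Chernoff's bound, (1) fails with probability at most $\sum_{r\ge1}2e^{-2^r\omega/6}$. Condition on block labels satisfying (1). For (2), apply the cited bound to the $D\times(2m)^\#$ matrix of the vectors $g$, where $(2m)^\#\le6\omega$. For (3), apply it to the $N^\#\times(D+1)$ matrix with rows $(1,g^\top)$. Multiplying these rows by independent signs makes all entries independent and preserves the singular values. The failure probabilities of (2) and (3) sum to at most $2e^{-c_1D}+\sum_{r\ge1}2e^{-c_12^r\omega}$.

*Second term: bounded distortion.* Work on this event. Since $G(N)$ increases with $N$, for all $N\ge2m$ we have
$$\|G(N)\|\le6N\lambda,\qquad\text{and}\qquad G(N)\succeq\frac{N\lambda}{16D}I\ \text{ if }N\lambda\ge4C_1D.\tag{11}$$
Let $V$ and $V'$ be the spans of the block's samples at positions $1,\dots,m$ and $m+1,\dots,2m$. For $0\ne w_t\in V+V'$, set $w_j=G(s_j)w_{j+1}$ for $j=t-1,\dots,0$.

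By (2), the Rayleigh quotient of $w_t$ for $G(2m)$ is at least $1/8$. A Rayleigh quotient of a PSD matrix does not decrease when the matrix is increased, or when the vector is multiplied by the matrix. By induction, $w_{j+1}$ has Rayleigh quotient at least $1/8$ for $G(s_j)$, so $\|w_j\|\ge\|w_{j+1}\|/8$. Use this lower bound when $s_j\lambda<4C_1D$, and the one in Eqn (11) otherwise. In both cases,
$$\frac{s_j\lambda}{32C_1D}\le\frac{\|w_j\|}{\|w_{j+1}\|}\le6s_j\lambda .$$
Let $\Psi=G(s_0)\cdots G(s_{t-1})$, with $\Psi=I$ if $t=0$. The restriction of $\Psi$ to $V+V'$ therefore has condition number at most $\kappa^t$, where $\kappa=192C_1D\le C_0\omega$ for large enough $C_0$.

*Second term: exchanging the starting samples.* Let $\varepsilon=\operatorname{dist}(u_i,\Psi V)$ and $\varepsilon'=\operatorname{dist}(u_i,\Psi V')$. All $A_j$ are block diagonal, so $\varepsilon=\operatorname{dist}(u_i,W_0)$. Exchanging the first $m$ draws with the next $m$ leaves $\Psi$ unchanged, since $s_j\ge2m$ for $j<t$. So $\varepsilon$ and $\varepsilon'$ have the same unconditional law.

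Choose $w\in V$ and $w'\in V'$ attaining these distances, and let $\xi$ be the coefficient vector of $w$ in the samples spanning $V$. On the event above, (1) gives $\|w\|^2\le6\omega\|\xi\|^2$, and (2) gives $\|w-w'\|^2\ge\|\xi\|^2/8$. With $\beta=\kappa^{-t}(48\omega)^{-1/2}\le1$, it follows that
$$\varepsilon+\varepsilon'\ge\|\Psi(w-w')\|\ge\beta\|\Psi w\|\ge\beta(1-\varepsilon).$$
Hence $2\varepsilon+\varepsilon'\ge\beta$, and $\varepsilon^2+\varepsilon'^2\ge\beta^2/5$. This holds with probability at least $1/2$, so
$$\mathbb E\operatorname{dist}(u_i,W_0)^2\ge\frac{\beta^2}{20}\ge\frac1{960\,m\lambda\,(C_0m\lambda)^{2t}}.\tag{12}$$
Eqn (10) now gives the second term.

*First term.* Use the preceding construction with $m=s$ and no sublayers. Eqn (12) gives $\mathbb E\operatorname{dist}(u_i,\operatorname{range}(S_0))^2\ge1/(960s\lambda)$. At every depth, $W_0\subseteq\operatorname{range}(S_0)$, so Eqn (10) gives $\mathbb E\Delta\ge k/(1920s)$. ∎

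## G Proofs of Cor 1 and Cor 2

**Proof 10 (Cor 1)** For doubling layers, $s=2^ts_t$ and $\Phi(\rho)\le s^{-1}(1-\sqrt2\rho)^{-2}$ whenever $\sqrt2\rho<1$.

In (a), $h^2\le12/s_t$ gives $\rho_i\le1/2$, so $\Phi(\rho_i)\le12/s$. Apply Thm 1 and $\sum_i\lambda_i\le1$.

In (b), take $\tau=\lambda_k/12$. Then $\mu\le12/\lambda_k$ and $\lambda_{\ell+1}\le1/(\ell+1)\le\tau$, so Thm 2 applies. Finally, $64\Phi(1/4)\le160/s$. ∎

**Proof 11 (Cor 2)** The terms $\rho^j/\sqrt{s_j}$ form a geometric progression, so
$$\Phi(\rho)\le(t+1)^2\max\{1/s,\ \rho^{2t}/s_t\}.$$
Since $\rho_i\le14400(2t+1)/(s_t\lambda)$ for $i\le k$, Thm 1 gives the upper bound. Thm 3 gives the lower bound. The second term of the rate is $O(k/s)$ exactly when $(s_t\lambda)^{2t+1}=\Omega(s\lambda)$. ∎
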